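# SHARP ERROR BOUNDS UNDER KANTOROVICH'S HYPOTHESES AND A CHARACTERIZATION OF SUPERREFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Kantorovich's hypotheses, the limiting case included, Newton's method needs about $\log_2(1/\varepsilon)$ steps to guarantee an error $\varepsilon$. We prove that in every superreflexive real Banach space one explicit Newton-like procedure needs only $O(\log\log(1/\varepsilon))$ evaluations of the operator and its derivative, with a constant depending only on the space. No deterministic method has a better order. Every other real Banach space has a closed subspace with an equivalent norm in which Newton's method, the secant method and their variants with reused derivatives are exactly optimal among deterministic methods using the same information.

## 1. Introduction

Let $X$ be a real Banach space with closed unit ball $U$. For $0<b\le 1/2$ denote by $K_b(X)$ the class of Fréchet differentiable operators $f:U\to X$ such that

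(1) $$f'(0)=I,\qquad \|f(0)\|\le b,\qquad \|f'(x)-f'(y)\|\le\|x-y\|\quad (x,y\in U).$$

Put $K(X)=K_{1/2}(X)$. These are Kantorovich's hypotheses [12] after an affine normalization. We impose them on all of $U$, the ball required in the limiting case $b=1/2$. Every $f\in K(X)$ has exactly one zero $x^*\in U$, which may be singular.

Let $\delta f:U\times U\to L(X)$ satisfy

(2) $$\|\delta f(x,y)-f'(z)\|\le\tfrac12(\|x-z\|+\|y-z\|),$$

and let $(p_n)$, $(q_n)$ be nondecreasing sequences of integers with $0\le q_n\le p_n\le n$. We call such a pair a *schedule*. Potra [18, Theorem 1, with $a=1/2$, $c=0$] proved that on $K_b(X)$ the iteration

(3) $$x_0=0,\qquad x_{n+1}=x_n-\delta f(x_{p_n},x_{q_n})^{-1}f(x_n)$$

is well defined and satisfies

(4) $$\|x_n-x^*\|\le t_n-d,\qquad d=\sqrt{1-2b},\quad t_0=1,\quad t_{n+1}=t_n-\frac{t_n^2-d^2}{t_{p_n}+t_{q_n}}.$$

The sequence $(t_n)$ decreases to $d$. For Newton's method on $K(X)$ the bound is $2^{-n}$.

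A scalar quadratic shows that (4) is sharp for the iteration (3). It does not show that the evaluations could not be put to better use. Is (4) a limitation of the method or of the problem?

The answer depends on the geometry of $X$. By Enflo's theorem [6], a space is *superreflexive* in the sense of James [10] if and only if it has an equivalent uniformly convex norm. Examples are all finite-dimensional spaces and the Lebesgue and Sobolev spaces with $1<p<\infty$, under any equivalent norm. Since (1) does not survive a change of norm, we cannot simply work with the uniformly convex one.

In Section 2 we give a procedure which, in every superreflexive space, converges doubly exponentially and uniformly on $K(X)$. Nothing is assumed about the kernel or range of $f'(x^*)$, or about higher derivatives. In Section 3 we show that every other space has a renormed subspace on which (4) is the exact minimax error of deterministic methods, for every $b$, every schedule and every $n$. Section 4 compares these results with earlier work.

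## 2. Error estimates in superreflexive spaces

We use Kantorovich's theorem in the following form. Suppose $g\in K(X)$, $\|g'(y)^{-1}\|\le\beta$, $\|g'(y)^{-1}g(y)\|\le\eta$ and $2\beta\eta\le1$. If the closed ball with center $y$ and radius $(1-\sqrt{1-2\beta\eta})/\beta\le2\eta$ lies in $U$, then it contains the zero of $g$.

Fix $f\in K(X)$. By (1), $\|f'(x)^{-1}\|\le(1-\|x\|)^{-1}$ for $\|x\|<1$. For $0\le t\le1$ the operator $f-t^2f(0)$ belongs to $K(X)$, and its zero $x(t)$ has norm at most $1-t$. Thus $R(t)=tf'(x(t))^{-1}$ is a *contraction* for $t>0$, by which we mean that its norm is at most 1. The implicit function theorem gives
$$v(t):=-x'(t)=-2R(t)f(0),\qquad \|v(t)\|\le1 .$$
Hence $x(\cdot)$ is 1-Lipschitz and joins $x(1)=0$ to $x(0)=x^*$. From the identity
$$R(t)-R(s)=(1-s/t)R(t)+t^{-1}R(t)\,[f'(x(s))-f'(x(t))]\,R(s)$$
we obtain

(5) $$\|v(s)-v(t)\|\le2(1-s/t),\qquad 0<s\le t.$$

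Write $N_t(y)=y-f'(y)^{-1}(f(y)-t^2f(0))$. If $\|y-x(t)\|\le\epsilon t$ with $\epsilon\le1/2$, then

(6) $$\|y\|\le1-t/2,\qquad\|f'(y)^{-1}\|\le2/t,\qquad\|N_t(y)-x(t)\|\le\epsilon^2t .$$

**Definition 1.** The procedure acts on triplets $(y,t,\theta)$, starting from $(0,1,1/16)$. In each *cycle* one puts $s=\theta t$ and computes
$$\hat y=y-f'(y)^{-1}\big(f(y)-(2st-t^2)f(0)\big).$$
The cycle *succeeds* if

(7) $$\|\hat y\|\le1-s/2\quad\text{and}\quad\|N_s(\hat y)-\hat y\|\le\theta s,$$

the second test being made only if the first holds. The next triplet is

- $(N_s^3(\hat y),\,s,\,\theta^2)$ after a success;
- $(y,\,t,\,\sqrt\theta)$ after a failure with $\theta<1/16$;
- $(N_{7t/8}^3(y),\,7t/8,\,\theta)$ after a failure with $\theta=1/16$.

Here $N^3$ is the threefold iterate. A cycle evaluates $f$ and $f'$ at no more than four points, and no constant of the space is used.

**Theorem 1.** *Let $X$ be superreflexive. There is an integer $L$, depending only on $X$ and its norm, such that for every $f\in K(X)$ the procedure is well defined and, after $Lj$ cycles,*
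$$\|y-x^*\|\le2^{-2^j},\qquad j=1,2,3,\dots$$

The reason is that the curve $x(\cdot)$ can bend at only a few scales. Put
$$w(t)=(x^*-x(t))/t\in U .$$
We call $\tau\in(0,1]$ a *$\xi$-turn* if $\|w(s)-w(\tau)\|>\xi$ for some $s\in[\xi\tau,\tau]$.

**Proposition 1.** *Let $X$ be superreflexive. There is an integer $M$ with the following property. For every $f\in K(X)$ and every $\xi=2^{-k}$, $k=4,5,\dots$, a sequence of $\xi$-turns with $\tau_{j+1}\le\xi\tau_j$ has at most $M$ terms.*

It is essential that $M$ does not depend on $\xi$. We first deduce the theorem.

*Proof of Theorem 1.* Every triplet satisfies

(8) $$\|y-x(t)\|\le\theta^3t .$$

This holds initially. After a success, (7) and Kantorovich's theorem give $\|\hat y-x(s)\|\le2\theta s$. By (6), three corrections reduce this to $(2\theta)^8s\le\theta^6s$. A failure with $\theta<1/16$ only weakens (8). After a failure with $\theta=1/16$ the relative error with respect to $7t/8$ is at most $1/4$, and three corrections reduce it to $4^{-8}\le\theta^3$. Thus the procedure is well defined and $\|y-x^*\|\le2t$.

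Next suppose that $t$ is not a $\theta^6$-turn. Since $x(s)-x(t)=tw(t)-sw(s)$, we have
$$\|x(s)-x(t)-(t-s)w(t)\|\le\theta^6t,\qquad\theta^6t\le s\le t .$$
For $s=(1-\theta^3)t$, (5) gives the same inequality with $v(t)$ in place of $w(t)$. Hence $\|v(t)-w(t)\|\le2\theta^3$. Now take $s=\theta t$. Then
$$\hat y=N_t(y)+(t-s)\tilde v,\qquad\tilde v=-2tf'(y)^{-1}f(0),$$
and $\|\tilde v-v(t)\|\le2\theta^3$ by (6) and (8). Consequently
$$\|\hat y-x(s)\|\le(2\theta^6+4\theta^3)t\le\theta s/2 ,$$
and (6) shows that (7) holds. So a failure can occur only at a $\theta^6$-turn.

Say that a cycle has level $l$ if $\theta=16^{-2^l}$. From one failure to the next at the same level, $t$ is multiplied by at most $7/8$ if $l=0$, and by at most $\sqrt\theta$ otherwise. Both factors are at most $\theta^{1/24}$. By Proposition 1 there are at most $F=144M$ failures at each level. Two successes at level $l$ are separated by a failure at level $l+1$, so each level is used at most $2F+1$ times.

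Take $L=2F+2$. Within $Lj$ cycles level $j$ is reached, which requires a success at level $j-1$. From then on $2t\le2\cdot16^{-2^{j-1}}\le2^{-2^j}$. □

The proof of Proposition 1 takes four lemmas. The first two are tools. The third uses Newton's iteration to magnify an arbitrarily small turn to a fixed size. The fourth shows that a superreflexive space has room for only boundedly many magnified turns.

Put $A=f'(x^*)$ and $J_u=u(uI+A)^{-1}$ for $u>0$. Since $\|I-A\|\le1$, the $J_u$ are commuting contractions. We have

(9) $$\|y-J_uy\|\le\|Ay\|/u,\qquad\|AJ_u\|\le2u,\qquad\|Aw(s)\|\le s .$$

The last inequality follows by expanding $f(x(s))=s^2f(0)$ about $x^*$.

**Lemma 1.** *Let $X$ be reflexive, $x\in U$ and $h=x^*-x$. There are symmetric bilinear maps $B',B'':X\times X\to X$ of norm at most 1 such that*
$$f'(x)-A=\tfrac12(B'+B'')(h,\cdot),\qquad f(x)+f'(x)h=\tfrac12B'(h,h).$$

*Proof.* For smooth $f$, Taylor's formula gives this with
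$$B'=-\int_0^12(1-r)f''(x+rh)\,dr,\qquad B''=-\int_0^12r\,f''(x+rh)\,dr .$$
In general, take a finite-dimensional subspace $E$ containing $x$ and $x^*$, and a smooth probability density $\varphi$ on $E$ supported in $\frac12U$. The map
$$y\mapsto\int_Ef((1-\epsilon)y+\epsilon z)\,\varphi(z)\,dz$$
is smooth near $U\cap E$, and its second derivative has norm at most 1. It approximates $f$, and its derivative approximates $f'|_E$, within $O(\epsilon)$. We thus obtain bilinear maps on $E\times E$ satisfying the identities within $O(\epsilon)$. Take their pointwise weak limits along an ultrafilter as $E$ increases and $\epsilon\to0$. □

Applying the lemma at $x=0$, we fix a symmetric bilinear map $B$ with

(10) $$\|B\|\le1,\qquad I-A=B(x^*,\cdot).$$

**Lemma 2.** *If $W$ is a contraction, $0<\epsilon\le1$ and $\|I-A-\epsilon W\|\le1-\epsilon$, then $\|J_u(W-I)J_u\|\le3\sqrt{u/\epsilon}$.*

*Proof.* We may assume $u\le\epsilon$. Complexify $X$ so that norms of real operators are preserved. For $|\lambda|\le\frac12\sqrt{u\epsilon}$ the number $\mu=\epsilon+\lambda$ satisfies $|\mu|-\operatorname{Re}\mu\le u/4$. Therefore
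$$uI+A-\lambda(W-I)=(1+u+\lambda)I-(I-A-\epsilon W)-\mu W$$
has an inverse of norm at most $4/(3u)$. The derivative of this inverse at $\lambda=0$ is $u^{-2}J_u(W-I)J_u$. Cauchy's estimate gives the result. □

**Lemma 3.** *Let $X$ be reflexive, let $D\ge1$ and $k\ge4$ be integers, and put $\Lambda=68D+2$, $\xi=2^{-k}$. Let $\tau\le\xi^{22}$ be a $\xi$-turn. Then there are two vectors in $U$, at distance at least $1/24$ from one another, each of which satisfies*

(11) $$\|Ay\|\le2\xi^{-22}\tau,\qquad\|J_uB(y,J_u\,\cdot)-J_u^2\|\le2\cdot4^{-D}\quad(0<u\le\xi^\Lambda\tau).$$

*Proof. Step 1: normalized Newton errors.* Put $t=\xi^{-22}\tau$ and $\rho_i=2^{-i}t$. Let $(z_i)$ be Newton's sequence for $f$ with $z_0=x(t)$. By induction,
$$\|z_i\|\le1-\rho_i,\qquad\|f(z_i)\|\le\rho_i^2/2,\qquad\|z_{i+1}-z_i\|\le\rho_i/2 .$$
So $z_i\to x^*$, the vectors $w_i=(x^*-z_i)/\rho_i$ lie in $U$, and $w_0=w(t)$. The operators $R_i=\rho_if'(z_i)^{-1}$ are contractions, and $\|AR_i\|\le2\rho_i$.

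Apply Lemma 1 at $z_i$ and put $Q_i=R_iB_i'$. Then

(12) $$w_{i+1}=Q_i(w_i,w_i),$$

$$T_i:=I-f'(z_i)^{-1}A=\tfrac12Q_i(w_i,\cdot)+\tfrac12R_iB_i''(w_i,\cdot).$$
Let $W_0=I$ and $W_{i+1}=Q_i(w_i,W_i\,\cdot)$. Put $H=10k$. The product $T_{H-1}\cdots T_0$ equals $2^{-H}W_H$ plus an operator of norm at most $1-2^{-H}$.

Choose $s\in[\xi\tau,\tau]$ such that $h=w(s)-w(\tau)$ has norm greater than $\xi$. By (9),
$$\|T_{H-1}\cdots T_0h-h\|\le\sum_{i<H}\|T_ih-h\|\le2^H\cdot2\tau/t .$$
It follows that $\|W_Hh\|\ge\|h\|-4^H\cdot2\tau/t\ge\xi-2\xi^2\ge\xi/2$. Hence, for $\sigma=s$ or $\sigma=\tau$, the vector $g=w(\sigma)-w_0$ satisfies $\|W_Hg\|\ge\xi/4$.

*Step 2: magnification.* Define polynomials in $\lambda$ by
$$Y_0(\lambda)=w_0+\lambda g,\qquad Y_{i+1}(\lambda)=Q_i(Y_i(\lambda),Y_i(\lambda)).$$
For $0\le\lambda\le1$ we have $Y_i(\lambda)\in U$ and $\|AY_i(\lambda)\|\le2t$. By (12) we may write $Y_i(\lambda)=w_i+\sum_{r\ge1}\lambda^rg_{i,r}$, where $g_{i,1}=2^iW_ig$ and

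(13) $$g_{i+1,r}=2Q_i(w_i,g_{i,r})+\sum_{0<l<r}Q_i(g_{i,l},g_{i,r-l}).$$

Choose $n\in\{0,\dots,H\}$ maximizing $3^{-n/2}\|g_{n,1}\|$. Put $\alpha=\|g_{n,1}\|$ and $\alpha_i=3^{(i-n)/2}\alpha$. Then $\|g_{i,1}\|\le\alpha_i$ for $i\le n$, and
$$\alpha\ge3^{-H/2}2^H\xi/4=(4/3)^{5k}\xi/4\ge1 .$$
Let $c_1=1$ and $c_r=\sum_{0<l<r}c_lc_{r-l}$. These are Catalan numbers, so $c_r\le4^{r-1}$. We claim that $\|g_{i,r}\|\le c_r\alpha_i^r$ for $i\le n$. Indeed, for $r\ge2$ we have $g_{0,r}=0$, and (13) with induction on $r$ gives
$$\|g_{i,r}\|\le\sum_{j<i}2^{i-1-j}c_r\alpha_j^r\le c_r\alpha_i^r\sum_{l\ge1}2^{l-1}3^{-l}=c_r\alpha_i^r .$$
Take $\lambda=1/(16\alpha)$. Then

(14) $$\|\lambda g_{n,1}\|=1/16,\qquad\|\lambda^rg_{n,r}\|\le4^{-r-1}.$$

Our two vectors are $w_n$ and $Y_n(\lambda)$. Their distance is at least $1/16-1/48=1/24$, and both satisfy the first inequality in (11).

*Step 3: the second inequality.* For $w\in U$ consider the convex symmetric set
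$$S(w)=\{e\in X:\ \|w+e\|\le1,\ \|w-e\|\le1\}.$$
If $Q$ is bilinear of norm at most 1 and $e,e'\in S(w)$, then $Q(w,e)$ and $Q(e,e')$ belong to $S(Q(w,w))$. For the latter, use
$$Q(w,w)\pm Q(e,e')=\tfrac12Q(w+e,w\pm e')+\tfrac12Q(w-e,w\mp e').$$
Also $(\sigma/t)g\in S(w_0)$. Indeed, $w_0+(\sigma/t)g$ is a convex combination of $w_0$ and $w(\sigma)$, while
$$w_0-(\sigma/t)g=(x(\sigma)-x(t))/t+(\sigma/t)w_0\in U .$$
Since $\sigma/t\ge\xi^{23}$, (13) and Vandermonde's identity give by induction

(15) $$g_{n,r}\in\binom{2^n}{r}\xi^{-23r}S(w_n)\subset\xi^{-33r}S(w_n).$$

Let $e\in S(w_n)$. From $x^*=z_n+\frac{\rho_n}2(w_n+e)+\frac{\rho_n}2(w_n-e)$ and (10), Lemma 2 applies with $W=B(w_n\pm e,\cdot)$ and $\epsilon=\rho_n/2\ge\tau/2$. Adding and subtracting the two operators, we find
$$\|J_uB(w_n,J_u\cdot)-J_u^2\|\le5\sqrt{u/\tau},\qquad\|J_uB(e,J_u\cdot)\|\le5\sqrt{u/\tau}.$$
Use (15) for $r\le D$ and (14) for $r>D$. For either of our vectors and $u\le\xi^\Lambda\tau$, the second norm in (11) is at most
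$$5\xi^{34D+1}\sum_{r=0}^D\xi^{-33r}+\sum_{r>D}4^{-r-1}\le2\cdot4^{-D}.\qquad\square$$

**Lemma 4.** *Let $X$ be superreflexive and $\delta>0$. For some integer $m$, there is no system consisting of a symmetric bilinear map $B$ of norm at most 1, commuting contractions $P_1,\dots,P_m$ and vectors $y_1,\dots,y_m\in U$ such that, for $1\le j<l\le m$,*

(16) $$\|P_jP_l-P_l\|\le\tfrac1m,\qquad\|P_jy_j-y_j\|\le\tfrac1m,\qquad\|P_lB(y_j,P_l\cdot)-P_l^2\|\le\tfrac1m,$$

*and $\|y_{j+1}-y_j\|\ge\delta$.*

*Proof.* Suppose there is such a system for every $m$. Their ultraproduct is an infinite system in an ultrapower of $X$, with zero on the right-hand sides of (16). The ultrapower inherits an equivalent uniformly convex norm $|\cdot|$, and so is reflexive.

Put $F_j=\ker(I-P_j)$. Then $y_j\in F_j$. For $j<l$ we have $F_l\subset\operatorname{ran}P_l\subset F_j$, and $P_lB(y_j,x)=x$ on $F_l$. Consider the contractions $V_j=P_jB(y_j,\cdot)$. They satisfy

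(17) $$V_jy_i=y_j\quad(i<j),\qquad P_{j+1}V_jx=x\quad(x\in F_{j+1}),$$

the first identity by the symmetry of $B$. In particular $V_j$ is isometric on $F_{j+1}$.

Let $z$ be a weak cluster point of $(y_j)$. It lies in every $F_j$, and it is a norm limit of finite convex combinations of the $y_i$. The first identity in (17) therefore gives $\|V_jz-y_j\|\to0$. The second then gives $P_{j+1}y_j\to z$. So $z$ is the only weak cluster point, and $y_j\to z$ weakly.

Let $\mathcal T$ be the set of contractions that are isometric on some $F_n$, both notions referring to $\|\cdot\|$. It contains $I$. Put $\beta=\sup_{T\in\mathcal T}|Tz|<\infty$.

Fix $T\in\mathcal T$. Since $\operatorname{ran}V_j\subset F_{j-1}$, we have $TV_j\in\mathcal T$ for large $j$. Hence $\limsup|Ty_j|\le\beta$. Moreover $\|Ty_{j+1}-Ty_j\|\ge\delta$ for large $j$, so $\beta>0$. Weak lower semicontinuity and uniform convexity now give
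$$|Tz|\le\liminf\big|\tfrac12(Ty_j+Ty_{j+1})\big|\le(1-\kappa)\beta ,$$
with $\kappa>0$ independent of $T$. This contradicts the definition of $\beta$. □

*Proof of Proposition 1.* Take $m$ from Lemma 4 with $\delta=1/48$. Choose $D\ge1$ with $2\cdot4^{-D}\le1/m$, and put $\Lambda=68D+2$, $M=3\Lambda m$. From a sequence of more than $M$ turns we can select $m$ turns with $\tau_1\le\xi^{3\Lambda}$ and $\tau_{j+1}\le\xi^{3\Lambda}\tau_j$.

Lemma 3 supplies two vectors for each $\tau_j$. Choose one of them, $y_j$, successively so that $\|y_{j+1}-y_j\|\ge1/48$. Put $u_j=\xi^{-2\Lambda}\tau_j$ and $P_j=J_{u_j}$. By (9) and (11), the first two norms in (16) are at most $2\xi^{3\Lambda}$ and $2\xi^{2\Lambda-22}$, both less than $1/m$. Since $u_l\le\xi^\Lambda\tau_j$ for $l>j$, (11) also gives the third inequality. This contradicts Lemma 4. □

## 3. Sharpness of the estimates

**Definition 2.** A *method with schedule* $(p,q)$ chooses points $y_0,y_1,\dots\in U$. After choosing $y_r$ it receives $f(y_r)$ and the operator $\delta f(y_{p_r},y_{q_r})$. Each point is an arbitrary function of the data received before it is chosen. We put
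$$E_n(X;b,p,q)=\inf_{\text{methods}}\ \sup\|y_n-x^*\| ,$$
the supremum being over all $f\in K_b(X)$ and all $\delta f$ satisfying (2). When $b=1/2$ and $p_r=q_r=r$ we write $E_n(X)$. In that case the data are $f(y_r)$ and $f'(y_r)$.

A standard construction shows that no rate better than a doubly exponential one is possible.

**Proposition 2.** *There is an absolute constant $\kappa>0$ such that $E_n(X)\ge\kappa^{2^{n+1}}$ for every $X\ne\{0\}$.*

*Proof.* Choose $e\in X$ and $\phi\in X^*$ of norm 1 with $\phi(e)=1$. Let $\psi$ be smooth, supported in $(-1,1)$ and equal to 1 on $[-\frac12,\frac12]$. Take $0<\kappa\le1/4$ with $\kappa|\psi''|\le1$. Put $r_0=0$, $l_0=1$ and $l_{j+1}=\kappa l_j^2$.

On seeing $y_j$, choose $r_{j+1}=r_j\pm l_{j+1}$ so that $|\phi(y_j)-r_{j+1}|\ge l_{j+1}$. Let
$$f(x)=x-\sum_{j=0}^n(r_{j+1}-r_j)\,\psi\big((\phi(x)-r_j)/l_j\big)\,e .$$
Each term is supported where the earlier ones are constant, and all but the first vanish near 0. So $f\in K(X)$. The terms of index greater than $j$ vanish near $y_j$, so the construction is consistent. Finally $x^*=r_{n+1}e$, whence $\|y_n-x^*\|\ge l_{n+1}$. □

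**Theorem 2.** *If $X$ is not superreflexive, then it has a closed subspace $Z$ with an equivalent norm such that*
$$E_n(Z;b,p,q)=t_n-d$$
*for every $b\in(0,1/2]$, every schedule $(p,q)$ and every $n\ge0$.*

*Proof.* In view of (4), only the lower bound is needed.

*Step 1: an algebra.* We use the theorem of Brunel and Sucheston on equal-signs-additive bases ([4], [5]; see also [17, Section 2]). As $X$ is not superreflexive, it provides a norm $\nu$ on the finitely supported sequences, with $\nu(e_i)=1$, such that:

(a) $\nu(\sum x_ie_{\pi(i)})\le\nu(\sum x_ie_i)$ for every nondecreasing $\pi$;

(b) the spaces $V_m=(\operatorname{span}\{e_1,\dots,e_m\},\nu)$ embed in $X$ with uniformly bounded distortion.

By (a), merging adjacent coefficients does not increase $\nu$, and inserting zeros does not change it. By convexity, splitting a coefficient into two of the same sign does not change it either.

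Identify $x\in V_m$ with its partial sums $x(\gamma)=x_1+\dots+x_\gamma$, $0\le\gamma\le m$. Merging into two coefficients gives $\max|x(\gamma)|\le C_0\nu(x)$. Hence truncations, and coordinate projections onto intervals, are uniformly bounded. Also $\nu(x\circ\sigma)\le\nu(x)$ for every nondecreasing self-map $\sigma$ of $\{0,\dots,m\}$ fixing $0$ and $m$.

Let $xy$ denote the pointwise product of partial sums, so that $e_\alpha e_\beta=e_{\max(\alpha,\beta)}$. We claim that

(18) $$\nu(xy)\le C_1\nu(x)\nu(y)$$

with $C_1$ independent of $m$.

For a closed real interval $I$ with nearest point map $\pi_I$, put $x^I(\gamma)=\pi_I(x(\gamma))-\pi_I(0)$. Split coefficients so that the partial sums hit an endpoint of $I$ whenever they pass it. Then merge the coefficients of each excursion outside $I$. Apart from zeros and one coefficient at each end, what remains is a splitting of $x^I$. Thus $\nu(x^I)\le(1+4C_0)\nu(x)$. If $\nu(x)\le1$, then
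$$x^2=2\int_0^{C_0}\big(x^{[\lambda,\infty)}+(-x)^{[\lambda,\infty)}\big)\,d\lambda ,$$
and (18) follows by polarization.

We may also assume:

(c) for each $\eta>0$, the number of indices with $|x_i|>\eta$ is bounded on $\{\nu\le1\}$.

Indeed, suppose (c) fails. Then some fixed interval $I$ of length $\eta/2$ is crossed arbitrarily often by the partial sums of vectors in $\{\nu\le1\}$. Merging coefficients of the corresponding $x^I$ shows that all finite sums of distinct vectors $e_{2i-1}-e_{2i}$ are uniformly bounded. These vectors are then equivalent to the basis of $c_0$. So $X$ contains the spaces $\ell_\infty^m$, and hence the spaces $\ell_1^m$, uniformly. We replace $\nu$ by the $\ell_1$ norm, which satisfies (a)–(c).

*Step 2: the space $Z$.* Put $\epsilon_0=\min\{1/(9C_1),1/(2C_0)\}$. Let $\widehat V_m$ be $V_m$ with the unit ball
$$\operatorname{conv}\big(\{\pm e_1,\dots,\pm e_m\}\cup\{\nu\le\epsilon_0\}\big).$$
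Its norm lies between $\nu$ and $\nu/\epsilon_0$, and its coordinate functionals have norm at most 1.

The $\widehat V_m$ embed in every closed subspace $X_0\subset X$ of finite codimension, with distortion independent of $m$ and $X_0$. To see this, embed a very large $V_{m'}$ in $X$ and select $m+1$ basis vectors whose images in $X/X_0$ nearly coincide. Their differences from the first one span a uniform copy of $V_m$. A small perturbation moves this copy into $X_0$.

Now choose uniform copies $Z_m\subset X$ of $\widehat V_m$ and increasing finite sets $\Phi_m$ of functionals of norm 1, so that $\Phi_{m-1}$ annihilates $Z_m$ and $\|x\|\le2\max_{\phi\in\Phi_m}|\phi(x)|$ on $Z_1+\dots+Z_m$. Let $Z$ be the closed span of the $Z_m$. The natural projections $\pi_m:Z\to Z_m$ have norm at most 4.

Scale the embeddings so that the transported norms satisfy $\|x\|\le\|x\|_m\le C\|x\|$ on $Z_m$. Give $Z$ the equivalent norm $\max\{\|x\|,\sup_m\|\pi_mx\|_m\}$. Then $Z$ contains every $\widehat V_m$ isometrically as the range of a projection of norm 1. This is the only property of $Z$ used below.

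*Step 3: quadratic equations.* Fix indices $1\le\gamma_1<\dots<\gamma_{n+1}\le m$. The *level* of an index $\gamma$ is the number of $i$ with $\gamma_i\le\gamma$. Call a pair of levels $(i,j)$ *new* if $k=\max(i,j)$ satisfies
$$1\le k\le n,\qquad i>p_{k-1},\qquad j>q_{k-1}.$$
Put $\alpha*\beta=\gamma_{k+1}$ if the levels of $\alpha$ and $\beta$ form a new pair with maximum $k$. Otherwise put $\alpha*\beta=\max(\alpha,\beta)$. This operation is nondecreasing in each variable. Define a bilinear map by $B_0(e_\alpha,e_\beta)=e_{\alpha*\beta}$.

For $\gamma$ of level $k\in[1,n]$ put
$$\sigma_1(\gamma)=\gamma_{p_{k-1}+1}-1,\qquad\sigma_2(\gamma)=\gamma_{q_{k-1}+1}-1,\qquad\sigma_3(\gamma)=\gamma_k-1 .$$
Put $\sigma_i(\gamma)=\gamma$ on levels $0$ and $n+1$. These maps are nondecreasing and fix $0$ and $m$. Summing over the pairs with $\alpha*\beta\le\gamma$, we get

(19) $$B_0(x,y)=xy-(x-x\circ\sigma_1)(y-y\circ\sigma_2)+(x\circ\sigma_3-x\circ\sigma_1)(y\circ\sigma_3-y\circ\sigma_2).$$

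Thus $\nu(B_0(x,y))\le9C_1\nu(x)\nu(y)$. By (a), $B_0(e_\alpha,\cdot)$ and $B_0(\cdot,e_\beta)$ are $\nu$-contractions. Checking on the generators of the unit ball, we conclude that $\|B_0\|\le1$ on $\widehat V_m$. Hence
$$f_0(x)=x-be_{\gamma_1}-\tfrac12B_0(\pi_mx,\pi_mx)$$
belongs to $K_b(Z)$. Its zero in $U$ is

(20) $$\bar x=\sum_{k=1}^n(t_{k-1}-t_k)e_{\gamma_k}+(t_n-d)e_{\gamma_{n+1}} .$$

Indeed, on a level $k\in[1,n]$ the partial sums of $\bar x$ equal $s_k=1-t_k$. By (19), the equation there reads
$$s_k=b+\tfrac12\big[s_{k-1}^2+(s_{p_{k-1}}+s_{q_{k-1}})(s_k-s_{k-1})\big],$$
which is the recurrence in (4). On level $n+1$ it reads $1-d=b+\frac12(1-d)^2$, which also holds.

*Step 4: choosing the indices against a method.* Fix $\eta\in(0,1)$ and put $h_{n+1}=1$. By (c), we can choose successively integers $h_n,\dots,h_0$ with the following property. Given at most $n+1$ vectors of norm 1, every interval of $h_{i-1}$ indices has a subinterval of $h_i$ indices, omitting its first point, on which all their coordinates have modulus at most $\eta/((n+1)h_i)$. Take $m=h_0$ and $H_0=\{1,\dots,m\}$.

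When the method presents $y_{i-1}$, $1\le i\le n+1$, take an Auerbach basis $(u_l)$ of the span of $\pi_my_0,\dots,\pi_my_{i-1}$. Let $\Theta_i=\sum u_l^*\otimes u_l$ be the associated projection of $\widehat V_m$ onto that span, with $\|u_l^*\|=\|u_l\|=1$. Choose $H_i\subset H_{i-1}$ for the vectors $u_l$ as above, and set $\gamma_i=\min H_i$.

Let $\Pi_i$ be the coordinate projection onto level $i$, for $1\le i\le n$. This level lies in $H_i$, so $\widetilde\Pi_i=\Pi_i(I-\Theta_i)$ satisfies

(21) $$\|\widetilde\Pi_i-\Pi_i\|\le\eta,\qquad\widetilde\Pi_i\pi_my_r=0\quad(r<i).$$

Put $G_k(x,y)=x(m)y(m)e_{\gamma_{k+1}}-xy$ and

(22) $$\widetilde B(x,y)=xy+\sum_{(i,j)\ \text{new}}G_{\max(i,j)}(\widetilde\Pi_ix,\widetilde\Pi_jy).$$

With $\Pi_i$ in place of $\widetilde\Pi_i$ this is $B_0$. Hence $\|\widetilde B-B_0\|\le\eta':=Cn^2\eta$, with $C$ depending only on $\nu$. Write $\Gamma(x,y)=\widetilde B(\pi_mx,\pi_my)/(1+\eta')$ and define
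$$f(x)=x-be_{\gamma_1}-\tfrac12\Gamma(x,x),\qquad\delta f(x,y)=I-\tfrac12\Gamma(x,\cdot)-\tfrac12\Gamma(\cdot,y).$$
Then $f\in K_b(Z)$ and (2) holds.

We must check that the answer to $y_r$ does not depend on later choices. At that moment $\gamma_1,\dots,\gamma_{r+1}$ are fixed, and so are the terms of (22) with $k=\max(i,j)\le r$. By (21), a term with $k>r$ contributes nothing to $f(y_r)$. It contributes nothing to $\delta f(y_{p_r},y_{q_r})$ either, because $i>p_{k-1}\ge p_r$ and $j>q_{k-1}\ge q_r$. Thus $y_0,\dots,y_n$ are the points that the method produces for $(f,\delta f)$.

The coordinate of index $\gamma_{n+1}$ of $\pi_my_n=\Theta_{n+1}\pi_my_n$ has modulus at most $\eta$. By (20), $\|y_n-\bar x\|\ge t_n-d-\eta$.

Finally, $I-f$ and $I-f_0$ are nonexpansive self-maps of $U$ that differ by at most $\eta'$. Their $l$-th iterates at 0 therefore differ by at most $l\eta'$. By (4) with $p_r=q_r=0$, these iterates converge to $x^*$ and $\bar x$ at a rate depending only on $b$. Hence $\|x^*-\bar x\|\to0$ as $\eta\to0$, which proves the lower bound. □

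Superreflexivity passes to closed subspaces and equivalent norms. Theorems 1 and 2 therefore give the following characterization.

**Corollary.** *For a real Banach space $X$ the following are equivalent.*

*(i) $X$ is superreflexive.*

*(ii) For every closed subspace $Z$, with any equivalent norm, there are $C$ and $\rho>1$ such that $E_n(Z)\le C\exp(-\rho^n)$ for all $n$.*

*(iii) For every closed subspace $Z$, with any equivalent norm, $E_n(Z)<2^{-n}$ for at least one $n$.*

In the classical nonreflexive spaces, a geometric lower bound holds without any renorming.

**Proposition 3.** *(i) If $X=\ell_1$ or $L_1[0,1]$, then $E_n(X;b,p,q)=t_n-d$.*

*(ii) If $X=c_0$, $\ell_\infty$, $C[0,1]$ or $L_\infty[0,1]$, then $E_n(X)\ge\frac12(\sqrt2-1)^n$ for $n\ge1$.*

*Proof.* (i) These spaces contain every $\ell_1^m$ as the range of a projection of norm 1. Steps 3 and 4 apply with $\widehat V_m=\ell_1^m$.

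(ii) For the same reason we may work in $\ell_\infty^m$ with $m$ large. Fix a small $\eta>0$. On seeing $y_j$, $j<n$, use the pigeonhole principle to choose a large set of indices $H_j\subset H_{j-1}\setminus\{\gamma_{j-1}\}$ on which $y_j$ varies by less than $\eta$. For $j=0$ choose among all indices. Pick $\gamma_j\in H_j$, and at the end pick $\gamma_n\in H_{n-1}\setminus\{\gamma_{n-1}\}$. Define the components of $f$ by $f_{\gamma_0}(x)=x_{\gamma_0}$,
$$f_{\gamma_j}(x)=-\tfrac12(1-x_{\gamma_j})^2+\tfrac14(x_{\gamma_j}-x_{\gamma_{j-1}}-\eta)_+^2\qquad(1\le j\le n),$$
and $f_\gamma(x)=-\frac12(1-x_\gamma)^2$ otherwise. The nonzero second derivatives are forms $-hk$ or $-\frac12(hk+hk'+h'k-h'k')$, both of norm 1. So $f\in K(\ell_\infty^m)$.

The added term in $f_{\gamma_j}$ vanishes near $y_0,\dots,y_{j-1}$. Hence the answers are consistent, and they do not change if the last added term is deleted. At the zero, $u_j=1-x^*_{\gamma_j}$ satisfies $u_0=1$ and $u_j=(\sqrt2-1)(u_{j-1}-\eta)$. After the deletion $u_n$ becomes 0. On one of the two equations the error is therefore at least $u_n/2$. Let $\eta\to0$. □

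## 4. Comments

a₁) For $p_n=q_n=n$, (4) is the bound of Gragg and Tapia [8]; see also [19]. Other schedules give the secant method, started here with a Newton step, and the methods that keep a derivative fixed for several steps. In [8], [18] and [19], sharpness refers to the iteration under study. Theorem 2 refers to all deterministic methods with the same information.

Conversely, suppose $n-q_n$ is bounded. Repeating a point a bounded number of times then yields $\delta f(y,y)=f'(y)$. So in a superreflexive space every such schedule permits uniform doubly exponential convergence.

a₂) On $K(L_p[0,1])$, the number of evaluations that a deterministic method needs to guarantee an error $\varepsilon$ is of order $\log\log(1/\varepsilon)$ for $1<p<\infty$. It is of order $\log(1/\varepsilon)$ for $p=1$ and $p=\infty$.

a₃) The closest antecedents of Theorem 1 concern Newton's method and its acceleration at singular zeros: Reddien [20], Kelley and Suresh [14], Griewank [9], and, for polynomial systems of corank one, Karapetyants, Kolmogorov and Zapata [13]. Those results are local, and use additional smoothness and structural assumptions on the singularity. Theorem 1 assumes (1) instead, and its estimate is uniform over regular, nearly singular and singular equations.

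a₄) The optimality of Newton's method is the subject of a note by Maistrovskii [15], which we have not been able to consult. Brent, Winograd and Wolfe [3] determined the maximal local order for scalar equations, and Proposition 2 is an elementary result of that type. Jang and Ryu [11] showed that derivatives do not improve the worst-case rate of Picard iteration for smooth contractions in Euclidean spaces of large dimension. Their class does not limit the initial residual as (1) does.

a₅) Several ideas are borrowed. Predictor–corrector continuation is classical [1]. Lemma 2 is a quantitative relative of the fact that the identity is an extreme contraction [2]. The extremal argument in Lemma 4 is in the spirit of Szlenk's index [21]. For Newton's schedule, the operation $*$ is modeled on Strahler numbers of trees, whose connection with Newton's iterates is due to Esparza, Kiefer and Luttenberger [7]. The adversary arguments follow the resisting oracle technique [16], and Step 2 uses Mazur's construction of basic sequences.

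a₆) We count evaluations and assume exact arithmetic and exact linear solves. The constant $L$ comes from a compactness argument, and we give no numerical bound for it. The proof of Theorem 2 shows that no single $L$ serves all finite-dimensional spaces. We do not know whether one can always take $Z=X$ in Theorem 2.
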